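# Collapse of symmetric maximum entropy models beyond finite entropy

Claude

*Autonomous unpublished manuscript*

Let $G$ be a finite group of orthogonal transformations of $\mathbb R^m$, $m\ge2$. Let $\Omega$ be a compact $G$-invariant set, equipped with Lebesgue measure and containing a ball $B$ about the origin. The maximum entropy densities $p_n$ fitted to the invariant moments of degree at most $n$ of an invariant density $p$ converge to $p$ weakly as measures, and in $L^1$ if $p$ has finite entropy. We prove a converse. If $q$ is any density on $B$ that has infinite entropy and vanishes on a part of $B$ of positive measure, then for a Baire generic invariant rearrangement $p$ of $q$, a subsequence of $p_n$ tends to zero almost everywhere. In particular, $L\log L$ is the largest Orlicz class that guarantees convergence in total variation.

*Keywords:* Gaussian quadrature; log-linear models; maximum entropy; Orlicz classes; polynomial invariants; rearrangements; total variation

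## 1. Introduction

Consider fitting a symmetric density $p$ on a cube by log-linear models $p_n=e^{V_n}$, where the invariant polynomial $V_n$ has degree at most $n$ and is chosen to reproduce the invariant moments up to that degree. Koloydenko [10], Theorem 5, shows that the fitted distributions $P_n$ converge weakly to the target $P$. His theorem puts no restriction on the size of $p$. Weak convergence, however, does not justify using $p_n$ as a density, for example in a likelihood ratio. That calls for convergence in total variation, which is known to hold when the entropy of $p$ is finite [2].

Finite entropy could be an artifact of the proof, which passes through the Kullback–Leibler divergence. So we ask: *is there any weaker restriction on the size of $p$ under which the theorem holds in total variation?*

For every finite group and every dimension $m\ge2$, there is none. Prescribe the volumes of the sets $\{p>s\}$, for large $s$, in any way that makes $p$ integrable and its entropy infinite. Then there is an invariant density with exactly these volumes for which $p_n\to0$ almost everywhere along a subsequence. The failure is not confined to the place where $p$ is large. Along the subsequence, all of the fitted mass moves onto sets of vanishing volume, and we call this *collapse*.

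The construction modifies a bounded density inside one thin spherical shell. There we place a small mass, arranged so that a measure with the same moments gains entropy by concentrating on certain spheres. The radii of these spheres are nodes of a Gaussian quadrature. A measure that puts nearly the largest possible mass on these nodes must be close to the quadrature everywhere, including far from the shell. The cost of this in entropy is bounded, whereas a tail of infinite entropy can supply an arbitrarily large gain.

Section 2 fixes the notation, reviews earlier work and states the results. Section 3 collects facts on oscillating measures, and Section 4 uses them to produce collapse at one degree. Section 5 completes the proofs. Section 6 returns to the microimage group of [10], and Section 7 records the limits of the argument.

## 2. $G$-invariant maximum entropy models and rearrangements

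Throughout, $m\ge2$ and $G\le O(m,\mathbb R)$ is finite, possibly trivial. (Every finite linear group is orthogonal in suitable coordinates.) It acts on functions by $(gf)(x)=f(g^{-1}x)$. The compact $G$-invariant set $\Omega$ contains a closed ball $B$ centered at $0$, whose radius we scale to $1$. Lebesgue measure on $\Omega$ is denoted by $\mu$. For a finite measure $P=p\mu$, we write $H(P)=H(p)=-\int p\log p\,d\mu$.

Let $\mathcal D$ be the set of $G$-invariant probability densities that vanish outside $B$, with the $L^1$ metric. Fix a minimal system of homogeneous generators $f_1,\dots,f_N$ of $\mathbb R[x]^G$ and put $A(n)=\{\alpha\in\mathbb N^N:\deg f^\alpha\le n\}$. For $p\in\mathcal D$, let $P_n=p_n\mu$ maximize $H$ among the distributions on $\Omega$ that have the same moments of $f^\alpha$, $\alpha\in A(n)$, as $P=p\mu$. The following facts are known.

**Proposition 1.** *The density $p_n$ exists, is $G$-invariant, and also maximizes $H$ subject to all the ordinary moments of degree at most $n$. As an element of $C(\Omega)$, it depends continuously on those moments. If $H(p)>-\infty$, then $\|p_n-p\|_1\to0$.*

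**Proof.** Non-zero polynomials vanish only on null sets, so the moment vector of $p$ is interior to the set of all moment vectors. By [6], Theorem 3.6, exactly one density $e^V$ with $\deg V\le n$ has this moment vector, and $V$ depends on it continuously. Uniqueness makes $V$ invariant, hence a combination of the $f^\alpha$, $\alpha\in A(n)$. Thus $e^V$ solves both problems.

The last assertion is the theorem of Borwein and Lewis [2]. Briefly,
$$-H(p_n)=\max_{\deg V\le n}\Big\{\int V\,dP-\log\int e^V d\mu\Big\}$$
increases to $-H(p)$, by the variational formula for entropy and the Weierstrass theorem. Hence $D(P\|P_n)=H(p_n)-H(p)\to0$, and Pinsker's inequality applies. □

Weak convergence on an interval goes back to Mead and Papanicolaou [12]. The norm convergence theorem was extended to other entropy functionals in [4, 15], and rates for smooth log-densities are given in [1]. Borwein and Lewis [3] point out that densities which merely match more and more moments need not converge weakly in $L^1$. The difficulties of maximum entropy with singular measures are treated in [7]. For linear methods, there is the divergence in measure of multiple Fourier series [11]. We know of no published converse to the last assertion of Proposition 1 of the following kind.

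**Definition 1.** Let $\mathcal N\subset\mathbb N$ be infinite. A density $p\in\mathcal D$ *collapses along* $\mathcal N$ if
$$\liminf_{n\in\mathcal N,\ n\to\infty}\int_\Omega\min(p_n,1)\,d\mu=0.$$
Equivalently, $p_{n_l}\to0$ almost everywhere for some increasing sequence $n_l\in\mathcal N$.

**Definition 2.** For a probability density $q$ on $B$, the class of its *invariant rearrangements* is
$$\mathcal E(q)=\{p\in\mathcal D:\ \mu\{p>s\}=\mu\{q>s\}\text{ for all }s>0\}.$$

This class contains the radial rearrangement of $q$ and is closed in $L^1$. It is therefore a non-empty complete metric space.

**Theorem 1.** *Let $m\ge2$, let $G$, $\Omega$ and $B$ be as above, and let $\mathcal N\subset\mathbb N$ be infinite. Let $q$ be a probability density on $B$ with $H(q)=-\infty$ and $\mu\{q>0\}<\mu(B)$. Then the members of $\mathcal E(q)$ that collapse along $\mathcal N$ form a dense $G_\delta$ subset of $\mathcal E(q)$. The same holds with $\mathcal D$ in place of $\mathcal E(q)$.*

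**Corollary 1.** *In the same setting, the following hold.*

(1) *If $q\ge0$ is integrable on $B$ and $\int q\log^+q\,d\mu=\infty$, then some $p\in\mathcal D$ that collapses along $\mathcal N$ satisfies $\mu\{p>s\}=\mu\{q>s\}$ for all large $s$.*

(2) *Let $\Phi:[0,\infty)\to[0,\infty)$ be non-decreasing. Then $\|p_n-p\|_1\to0$ for every $p\in\mathcal D$ with $\int\Phi(p)\,d\mu<\infty$ if and only if*
$$\liminf_{s\to\infty}\frac{\Phi(s)}{s\log s}>0 .$$
*If this condition fails, some such $p$ collapses along $\mathcal N$.*

**Remark 1.** Suppose that $p_{n_l}\to0$ almost everywhere. The sets $A_l=A(n_l)$ satisfy all the hypotheses of [10], Theorem 5, so $P_{n_l}\Rightarrow P$. Yet $\|p_{n_l}-p\|_1\to2$. By Egorov's theorem, there are Borel sets $Y$ with $P(Y)$ arbitrarily small and $P_{n_l}(Y)\to1$. Thus even setwise convergence fails.

## 3. Oscillating measures and their moments

The tools of this section are adapted from classical ones: Bernstein–Szegő weights and the extremal property of Gaussian quadrature [14].

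Write $t=|x|^2$ and $u=x/|x|$. Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\phi$ be the polar angle of $(x_1,x_2)$. Fix $t_0\in(0,1)$. On the shell $S=\{t_0\le t\le1\}$, put
$$t=\frac{1+t_0}2+\frac{1-t_0}4\,(z+z^{-1}),\qquad z=e^{\mathrm i\theta},\quad 0\le\theta\le\pi. \tag{3.1}$$
Polynomials in $t$ are then the even trigonometric polynomials in $\theta$ of the same degree.

A *weight* is a function $w$ of $t$ such that $w^{-1/3}$ is a polynomial, positive on $[t_0,1]$. By the Fejér–Riesz theorem, $w=|E(z)|^{-6}$ for a real polynomial $E$ with no zeros in $|z|\le1$. Given $w$, a number $\gamma\in(0,1)$ and an integer $\ell$, define two phases $\psi,\omega\in\mathbb T=\mathbb R/2\pi\mathbb Z$ by
$$\Theta(z)=z^{2\ell}\frac{E(1/z)}{E(z)},\qquad e^{\mathrm i\psi}=-\Theta(e^{\mathrm i\theta}),\qquad \omega=2b\phi,\quad b=\lfloor\gamma\ell\rfloor. \tag{3.2}$$

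We always take $\ell$ large in terms of the data that do not depend on it. In particular, $\ell\le d\psi/d\theta\le3\ell$. Also, $\Theta$ is analytic in the closed disc, unimodular on the circle, and vanishes at $0$ to order at least $\ell$. Hence $|\Theta(z)|\le|z|^\ell$ in the disc.

We write $\langle F\rangle$ for the mean of a function on $\mathbb T$ or $\mathbb T^2$, and $|\psi|$ for the distance from $\psi$ to $0$ in $\mathbb T$.

**Lemma 1.** *If $F$ is a bounded Borel function on $\mathbb T^2$ and $f\in L^1(d\theta\,d\sigma)$, then*
$$\int f\,F(\psi,\omega)\,d\theta\,d\sigma\to\langle F\rangle\int f\,d\theta\,d\sigma\qquad(\ell\to\infty).$$

**Proof.** For characters $F$, this is the Riemann–Lebesgue lemma, because $\psi-2\ell\theta$ does not depend on $\ell$. In general, we may assume that $f$ is bounded. The image of $d\theta\,d\sigma$ under $(\psi,\omega)$ has a density bounded uniformly in $\ell$. It therefore suffices to approximate $F$ in $L^1(\mathbb T^2)$ by trigonometric polynomials. □

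The next lemma identifies oscillations that the moments do not see.

**Lemma 2.** *Let $F$ be a bounded even function on $\mathbb T$.*

(1) *If $\hat F(k)=0$ for $|k|\le2$, then $\int_0^\pi V\,w\,F(\psi)\,d\theta=0$ for all polynomials $V(t)$ of degree less than $6\ell$. If $\hat F(k)=0$ for $|k|\le3$, this holds for degrees less than $7\ell$.*

(2) *Let $\lambda$ be a fixed polynomial in the coordinates of $x/|x|^2$, and let $U(x)$ be a polynomial of degree less than $12\ell$. If $\langle F\rangle=0$, then the spherical means of $U$ and of $U\lambda F(\omega)$ are polynomials in $t$ of degree at most $\frac12\deg U$. If $\hat F(k)=0$ for $|k|\le7/\gamma$, then the latter mean is zero.*

**Proof.** By expansion in $L^2$, it suffices to treat $F=\cos(k\,\cdot)$.

(1) On the circle, $w\Theta^k=z^{6\ell}E^{-6}\Theta^{k-3}$. For $k\ge3$, the right-hand side is analytic in the disc and vanishes at $0$ to order at least $6\ell+(k-3)\ell$. It therefore annihilates trigonometric polynomials of lower degree. Take real parts, which are even in $\theta$.

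(2) The assertion about $U$ is clear. The product $U\lambda$ is a combination of terms
$$t^{(|\alpha|-|\alpha'|)/2}\,u^{\alpha+\alpha'},\qquad |\alpha|\le\deg U,\quad|\alpha'|\le\deg\lambda .$$
By the symmetry $u\mapsto-u$, the integral of $u^{\alpha+\alpha'}\cos(2kb\phi)$ vanishes unless $|\alpha|+|\alpha'|$ is even. By rotation of the $(x_1,x_2)$-plane, it vanishes unless $|\alpha|+|\alpha'|\ge2kb$. For $k\ge1$ and $b\ge\deg\lambda$, the surviving powers of $t$ are thus non-negative integers. For $k>7/\gamma$ and $\ell$ large, $2kb>12\ell+\deg\lambda$, and no term survives. □

The moments do control the following two functions:
$$F_1=\tfrac19(1+2\cos\psi)^2,\qquad F_2=(1-\cos\psi)^2(1-\cos\omega).$$
Put $t_1=\max_\Omega|x|^2$.

**Lemma 3.** *Let $Y\subset S$ be a compact set on which $x_1^2+x_2^2\ge2\gamma t_1$. Along a sequence $\ell\to\infty$, let $P$ be positive measures on $S$ with uniformly bounded densities, and let $Q$ be positive measures on $\Omega$ with the same moments as $P$ up to degree $11\ell$. Then, for $F=F_1$ and $F=F_2$,*
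$$\limsup\Big(\int_YF\,dQ-\int_YF\,dP\Big)\le0 .$$

**Proof.** Both $|E|^2$ and $|E|^2\cos\psi=-\operatorname{Re}\{z^{2\ell}E(1/z)^2\}$ are polynomials in $t$ of degree at most $2\ell$. So $|E|^4F_1$ and $|E|^4(1-\cos\psi)^2$ extend to $\mathbb R^m$ as squares of polynomials, of total degree at most $8\ell$ in $x$.

With $\varsigma=(x_1^2+x_2^2)/t_1$, put
$$\Pi=\sum_{k=b}^{\ell}\binom\ell k \varsigma^k(1-\varsigma)^{\ell-k}.$$
Then $0\le\Pi\le1$ on $\Omega$, and $\Pi\to1$ uniformly on $Y$ by Chebyshev's inequality. Moreover, $\Pi$ is divisible by $(x_1^2+x_2^2)^b$, while
$$1-\cos\omega=\frac{2\{\operatorname{Im}(x_1+\mathrm ix_2)^b\}^2}{(x_1^2+x_2^2)^b}.$$
In both cases, therefore, $|E|^4F\,\Pi$ is the restriction to $S$ of a polynomial $Z$ of degree at most $10\ell$ that is non-negative on $\Omega$.

Let $V$ be any fixed polynomial with $V\ge|E|^{-4}\mathbb I_Y$ on $\Omega$. For large $\ell$,
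$$\int_YF\,\Pi\,dQ\le\int VZ\,dQ=\int VZ\,dP\le\int_YF\,dP+C\int_S\big(V-|E|^{-4}\mathbb I_Y\big)\,d\mu,$$
where $C$ is independent of $\ell$ and $V$. The function $|E|^{-4}\mathbb I_Y$ is upper semicontinuous, so the last integral can be made arbitrarily small. □

The zeros of $\sin(3\psi/2)$ are the Gaussian nodes of $w\,d\theta$. The last lemma will carry concentration near these nodes from one interval to the whole shell.

**Lemma 4.** *Let $I\subset(0,\pi)$ be a non-degenerate closed interval, $r\ge1$ an integer and $\eta>0$. There is a constant $C_0=C_0(I,r,\eta)$, independent of the weight, with the following property. For every weight $w$ and all large $\ell$, some polynomial $U(t)$ of degree at most $6\ell-2r$ satisfies:*

(1) *$|wU|\le C_0|\sin(3\psi/2)|$ on $S$, and $wU\ge\sin^2(3\psi/2)-\eta$ for $\theta\notin I$;*

(2) *$\int_0^\pi UVw\,d\theta=0$ for all polynomials $V(t)$ of degree less than $2r$;*

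(3) *$U(t)\ge0$ for all real $t\notin[t_0,1]$.*

**Proof.** The set $\{e^{\pm\mathrm i\theta}:\theta\in[0,\pi]\setminus\operatorname{int}I\}$ has connected complement. By Runge's theorem, $z^{-r}$ is uniformly approximable on it by polynomials $R_1$, which we may symmetrize to have real coefficients. For a good enough approximation,
$$R=z^{2r}(R_1^2+\eta/2)$$
satisfies $|R-1|\le\eta$ on this set. It is also positive on $\mathbb R\setminus\{0\}$. Let $C_0=\max_{|z|=1}|R|$.

Put $\Gamma=z^{-3\ell}E^3$ and $U=U_0U_1$, where
$$2U_0=\Gamma(z)+\Gamma(1/z),\qquad 2U_1=(\Gamma R)(z)+(\Gamma R)(1/z).$$
For large $\ell$, $U_0$ and $U_1$ are polynomials in $t$ of degrees at most $3\ell$ and $3\ell-2r$. Note that $\Gamma(1/z)=\Theta(z)^3\Gamma(z)$.

On the circle, write $\Gamma=w^{-1/2}e^{\mathrm i\vartheta}$. Then $e^{-2\mathrm i\vartheta}=-e^{3\mathrm i\psi}$, so $\cos^2\vartheta=\sin^2(3\psi/2)$. Since $wU=\cos\vartheta\,\operatorname{Re}(e^{\mathrm i\vartheta}R)$, (1) follows.

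Next, $wU_0=\operatorname{Re}(z^{3\ell}E^{-3})$ annihilates polynomials in $t$ of degree less than $3\ell$. This gives (2).

Finally, a real $t\notin[t_0,1]$ corresponds under (3.1) to a real $z$ with $0<|z|<1$. There,
$$4U=\Gamma^2\,(1+\Theta^3)\,\{R(z)+\Theta^3R(1/z)\}.$$
The function $\log\{R(1/z)/R(z)\}$ is smooth on $\mathbb R\setminus\{0\}$, vanishes at $\pm1$, and is $O(\log(1/|z|))$ at $0$. Hence $R(1/z)\le|z|^{-C}R(z)$ for real $0<|z|<1$ and some $C$. As $|\Theta|\le|z|^\ell$, (3) holds once $3\ell\ge C$. □

## 4. Collapse at a single degree

**Proposition 2.** *Let $\bar p\in\mathcal D$ be bounded and put $M=\|\bar p\|_\infty+1$. Let $c_1,c_2,\ldots\ge0$ satisfy $\sum_jjc_j=\infty$, and let $\delta>0$. For every sufficiently large $n$, there is $p\in\mathcal D$ such that*
$$\|p-\bar p\|_1<\delta,\qquad\int_\Omega\min(p_n,1)\,d\mu<\delta, \tag{4.1}$$
*and, for finitely many functions $p^{(j)}$,*
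$$p\le2M+\sum_jp^{(j)},\qquad0\le p^{(j)}\le13Me^{2j},\qquad\int p^{(j)}d\mu\le c_j. \tag{4.2}$$

The proof occupies this section. We fix a small $\eta>0$ and obtain (4.1) with $\delta$ replaced by $C\eta^{1/3}$, where $C$ depends only on $\Omega$.

### 4.1. Choice of parameters

The choices are made in the order listed.

*The base measure.* On $S$, the measure $d\mu$ is a constant multiple of $t^{m/2-1}\{(t-t_0)(1-t)\}^{1/2}d\theta\,d\sigma$. Consider
$$d\nu=h\,d\theta\,d\sigma,\qquad h=(t-t_0)(1-t)h_1,$$
where $h_1$ is an invariant polynomial, positive on $S$. The densities $v=d\nu/d\mu$ approximate uniformly every non-negative invariant continuous function with compact support in the interior of $S$.

We can therefore choose $t_0$, $h$ and a short closed interval $I\subset(0,\pi)$ so that, with $X=\{x\in S:\theta\in I\}$,
$$v\le M,\qquad\nu(S\setminus X)=1,\qquad\|v\,\mathbb I_{S\setminus X}-\bar p\|_1<\eta. \tag{4.3}$$
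Choose an integer $d$ with $\deg h\le2d$, put $r=d+3$, and take $C_0$ from Lemma 4. Fix $\tau\in(0,1/20)$ with
$$13\,C_0\,\nu(X)\sqrt\tau\le\eta, \tag{4.4}$$
and put $\beta=(1-\tau)/3$.

*A sector.* Take a unit vector $e_0$ with trivial stabilizer. The images under $G$ of the open set $\{u:\langle u,e_0\rangle>\langle u,ge_0\rangle\ \forall g\ne1\}$ are disjoint and cover almost all of the sphere. Inside this set, choose a finite union $D$ of closed caps that avoids $\{u_1=u_2=0\}$ and satisfies
$$\nu(X\setminus X^*)\le\tau a,\qquad\text{where }X^*=\{x\in X:u\in GD\},\quad a=\nu(X^*). \tag{4.5}$$
Choose $\gamma\in(0,1)$ so that $x_1^2+x_2^2\ge2\gamma t_1$ whenever $x\in S$ and $u\in D$.

*Kernels.* On $\mathbb T$, let $K_\xi=(\pi/\xi)\mathbb I_{[-\xi,\xi]}$, which has mean $1$. For $0<\xi\le s_0$, let $\tilde K_\xi$ be $K_{s_0}$ plus the part of the Fourier series of $K_\xi-K_{s_0}$ with frequencies $|k|\le7/\gamma$. If $s_0$ is small enough, then for all such $\xi$,
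$$|\tilde K_\xi-K_{s_0}|\le\tau,\qquad \tilde K_\xi-K_\xi\ \text{ has no frequencies }|k|\le7/\gamma. \tag{4.6}$$
Fix such an $s_0$ and put
$$\kappa(\psi)=\tau+\beta\{K_{s_0}(\psi)+K_{s_0}(\psi-2\pi/3)+K_{s_0}(\psi+2\pi/3)\}.$$
This function is even, has mean $1$ and period $2\pi/3$, and satisfies $\kappa\ge\beta\tilde K_\xi$.

Below, $C_1$ and $C_2$ denote constants that depend only on the choices made so far. We fix $\Lambda\ge(C_1+C_2)/(\tau a)$.

*Levels.* Put $\xi_j=e^{-j}$ and $\varepsilon_j=\Lambda/j$. We use only indices $j$ for which $c_j>0$, $\xi_j\le s_0$, $\varepsilon_j\le1$ and $2\varepsilon_j\nu(X)\le\eta$. Since $\sum jc_j=\infty$, we can divide $I$ into finitely many non-degenerate closed intervals $I_j$, labeled by distinct such indices, with
$$\nu\{\theta\in I_j\}\le\frac{jc_j}{5\Lambda}. \tag{4.7}$$
This is the only use of the divergence of the series. Set
$$Y_j=\{\theta\in I_j,\ u\in D\},\qquad X_j=GY_j.$$
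Let $w_0=\varepsilon_j$ for $\theta\in I_j$, and $w_0=1$ for $\theta\notin I$.

*Approximations.* By the Stone–Weierstrass theorem, there are sequences of the following objects, converging almost everywhere on $S$:

- weights $w\to w_0$, with $w\le1$ and a common positive lower bound;
- polynomials $\chi_j(t)\to\mathbb I_{\{\theta\in I_j\}}$, with $\chi_j\ge0$ and $\sum_j\chi_j\le1$ on $S$;
- polynomials $\lambda_j$ in $x/|x|^2$, with $\lambda_j\to\mathbb I_{Y_j}$, $\lambda_j\ge0$ and $\sum_{j,g}g\lambda_j\le1$ on $S$.

*The degree.* Given $n$, let $\ell$ be the least integer with $12\ell>n+2d$. Then $n\ge12\ell-4r$, and $n\ge11\ell$ for large $n$. The phases are given by (3.2).

From now on, $o(1)$ denotes a quantity whose absolute value tends to zero when we first take $\limsup_{n\to\infty}$ and then pass along the sequence of approximations. At the end we fix a sufficiently good approximation. The estimates then hold for all large $n$.

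### 4.2. Two measures with the same moments

Define an angular and a radial factor by
$$\Sigma=1+\sum_{j,g}g\big[\lambda_j\{K_{\xi_j^2}(\omega)-1\}\big],\qquad
\rho=\kappa(\psi)+\beta\sum_j\chi_j\,(K_{\xi_j}-\tilde K_{\xi_j})(\psi).$$
The target, before normalization, is $P=y\nu$, and its competitor is $P^*=y^*\nu$, where
$$y=w\Big\{\Sigma+\tau\sum_j\chi_jK_{\xi_j}(\psi)\Big\}, \tag{4.8}$$
$$y^*=w\Big\{\rho\Sigma+\sum_j\chi_jK_{\xi_j}(\psi)\Big(\tau+\beta\sum_gg\big[\lambda_j(\tilde K_{\xi_j^2}-K_{\xi_j^2})(\omega)\big]\Big)\Big\}. \tag{4.9}$$

**Lemma 5.** *$P$ and $P^*$ are positive $G$-invariant measures with the same moments up to degree $n$.*

**Proof.** Invariance is clear. We have
$$\Sigma\ge\sum_{j,g}g[\lambda_jK_{\xi_j^2}(\omega)]\ge0,\qquad\rho\ge\beta\sum_j\chi_jK_{\xi_j}(\psi)\ge0 .$$
Thus $y\ge0$, and $\rho\Sigma$ dominates the terms with $K_{\xi_j^2}$ that are subtracted in (4.9). Since $\tilde K_{\xi_j^2}\ge-\tau$, also $y^*\ge0$.

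Let $U$ be a polynomial of degree at most $n$, so that $\deg(Uh)<12\ell$. By (4.6) and Lemma 2(2), applied to $g^{-1}(Uh)$, the terms with $\tilde K_{\xi_j^2}-K_{\xi_j^2}$ contribute nothing to $\int U\,dP^*$. By the same lemma, the spherical mean $V$ of $Uh\Sigma$ is a polynomial in $t$ of degree less than $6\ell$. Hence
$$\int U\,d(P^*-P)=\int_0^\pi V\,w\,(\rho-1)\,d\theta .$$
Now $\kappa-1$ has no frequencies $|k|\le2$, the difference $K_{\xi_j}-\tilde K_{\xi_j}$ has none with $|k|\le3$, and $\deg(V\chi_j)<7\ell$. The integral vanishes by Lemma 2(1). □

On $gY_j$, we henceforth write $\omega$ for $g\omega$. The functions $y$ and $y^*$ are bounded uniformly in $n$ and in the approximations. They differ by $o(1)$ in $L^1(\nu)$ from the functions in the following table, where $\xi=\xi_j$.

| Region | $y$ | $y^*$ |
|---|---|---|
| $S\setminus X$ | $1$ | $\kappa(\psi)$ |
| $X_j$ | $\varepsilon_j\{K_{\xi^2}(\omega)+\tau K_\xi(\psi)\}$ | $\varepsilon_j\{(\kappa-\beta\tilde K_\xi)(\psi)K_{\xi^2}(\omega)+K_\xi(\psi)(\tau+\beta\tilde K_{\xi^2})(\omega)\}$ |
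| $\{\theta\in I_j\}\setminus X_j$ | $\varepsilon_j\{1+\tau K_\xi(\psi)\}$ | $\varepsilon_j\{\kappa-\beta\tilde K_\xi+(\beta+\tau)K_\xi\}(\psi)$ |

Let $p=vy/P(\Omega)$ and $Q=P(\Omega)\,p_n\mu$. By Proposition 1, $Q$ is invariant and maximizes $H$ among the measures on $\Omega$ with the moments of $P$ up to degree $n$. In particular,
$$H(Q)\ge H(P^*). \tag{4.10}$$

As $n\to\infty$, Lemma 1 gives $P\Rightarrow w(1+\tau\sum_j\chi_j)\nu$. Since polynomials are dense in $C(\Omega)$, $Q$ has the same weak limit. This limit is absolutely continuous, so the convergence extends to bounded functions that are continuous almost everywhere. Writing $\hat Q=w_0^{-1}Q$ on $S$, we obtain
$$Q(\Omega\setminus S)=o(1),\qquad Q(S\setminus X)=1+o(1),\qquad Q(X)\le\eta+o(1), \tag{4.11}$$
$$\int_S|w^{-1}-w_0^{-1}|\,dQ=o(1),\qquad\hat Q(Y)=(1+\tau)\nu(Y)+o(1) \tag{4.12}$$
for $Y=X_j$, $Y=X$ and $Y=X\setminus X^*$.

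### 4.3. Comparison of entropies

**Lemma 6.** *Let $X^0=\{x\in X^*:|\psi|\le\tau\}$. Then $\hat Q(X^0)\ge a(\frac13-5\tau)+o(1)$.*

**Proof.** We first bound $-H(P^*)=\int y^*\log(vy^*)\,d\nu$ from above. Since $s\log s$ is uniformly continuous on bounded intervals, we may use the table. We also use Lemma 1 and the convexity inequality
$$(y_1+y_2)\log(y_1+y_2)\le y_1\log(2y_1)+y_2\log(2y_2).$$
In the following bounds, the constants $C$ do not depend on $\Lambda$ or on the levels.

- On $S\setminus X$, the density is at most $C$.
- On $X_j$, the first summand is at most $Ce^{2j}$ and has mass $\varepsilon_j(1-\beta)\nu(X_j)+o(1)$. The second is at most $Ce^j$ and has mass $\varepsilon_j(\tau+\beta)\nu(X_j)+o(1)$.
- On $\{\theta\in I_j\}\setminus X_j$, the density is at most $Ce^j$. Its mass is at most $2\varepsilon_j$ times the $\nu$-measure of this set, plus $o(1)$.

The total mass is at most $2\nu(S)+o(1)$. As $j\varepsilon_j=\Lambda$, (4.5) yields
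$$-H(P^*)\le\Lambda a(2-\beta+3\tau)+C_1+o(1)\le\Lambda a\big(\tfrac53+4\tau\big)+C_1+o(1). \tag{4.13}$$

Next we bound $-H(Q)$ from below. On the support of $K_{\xi^2}(\omega)$, we have $1-\cos\omega\le\xi^4/2$. On the support of $K_\xi(\psi)$, we have $(1-\cos\psi)^2\le\xi^4/4$. Also, $\langle(1-\cos)^2\rangle=3/2$ and $\langle1-\cos\rangle=1$. So Lemma 3 for $Y_j$, together with the invariance of $P$ and $Q$, gives
$$\int_{X_j}F_2\,dQ\le\varepsilon_j\,\nu(X_j)\,\xi_j^4+o(1). \tag{4.14}$$

Define $\Xi=0$ outside $X^*$, and
$$\Xi=2j-j\,\mathbb I_{\{|\psi|\le\tau\}}-\xi_j^{-4}F_2\qquad\text{on }X_j .$$
Since $F_2\ge c|\psi|^4|\omega|^2$ with an absolute constant $c>0$,
$$\int_{\mathbb T}e^{-F_2/\xi^4}d\omega\le C\min(1,\xi^2/|\psi|^2).$$
The integral of the right-hand side is at most $C\xi^2/\tau$ over $|\psi|>\tau$, and at most $C\xi$ over $|\psi|\le\tau$. These bounds cancel the factors $e^{2j}=\xi_j^{-2}$ and $e^j=\xi_j^{-1}$ in $e^\Xi$. By Lemma 1, therefore,
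$$\int_\Omega e^\Xi d\mu\le C\mu(\Omega)/\tau+o(1),$$
with $C$ absolute.

Apply the inequality $s\log s\ge s\,\Xi-e^\Xi$ to the density of $Q$. By (4.12), $\sum_j2jQ(X_j)\ge2\Lambda a+o(1)$. By (4.14), the terms with $F_2$ total at most $a+o(1)$. Finally, $\sum_jjQ(X_j\cap X^0)=\Lambda\hat Q(X^0)$. Thus
$$-H(Q)\ge2\Lambda a-\Lambda\hat Q(X^0)-C_2+o(1). \tag{4.15}$$
The lemma follows from (4.10), (4.13), (4.15) and the choice of $\Lambda$. □

### 4.4. Propagation to the whole domain

We have $0\le F_1\le1$ and $\langle F_1\rangle=1/3$. Lemma 3 and the table give
$$\int_{X^*}F_1\,d\hat Q\le a\big(\tfrac13+\tau\big)+o(1).$$
On $X^0$ we have $F_1\ge1-\tau$, so Lemma 6 implies
$$\int_{X^*\setminus X^0}F_1\,d\hat Q\le7\tau a+o(1).$$

Put $J=\sin^2(3\psi/2)=9F_1\sin^2(\psi/2)$. We use $J\le9F_1$ on $X^*\setminus X^0$, $J\le9\tau^2/4$ on $X^0$, and $J\le1$ on $X\setminus X^*$. With (4.5) and (4.12), this gives $\int_XJ\,d\hat Q\le70\tau\nu(X)+o(1)$. By the Cauchy–Schwarz inequality,
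$$\int_XJ^{1/2}\,d\hat Q\le12\,\nu(X)\sqrt\tau+o(1). \tag{4.16}$$

Now take $U$ from Lemma 4. Its degree in $x$ is at most $12\ell-4r\le n$, so $\int U\,dQ=\int U\,dP$. By Lemma 2(2), the spherical mean of $h\Sigma$ is a polynomial in $t$ of degree at most $d<2r$. By Lemma 4(2), the term $w\Sigma$ in (4.8) therefore contributes zero to $\int U\,dP$. Since $|wU|\le C_0$, the other term gives
$$\int U\,dQ\le C_0\tau\nu(X)+o(1).$$
On the other hand, Lemma 4(1) and (3), together with (4.12), give
$$\int U\,dQ\ge\int_S wU\,d\hat Q+o(1)\ge\int_{S\setminus X}(J-\eta)\,dQ-C_0\int_XJ^{1/2}d\hat Q+o(1).$$
Combining these inequalities with (4.4), (4.11) and (4.16), we find that
$$\int_{S\setminus X}J\,dQ\le2\eta+o(1).$$

By Lemma 1, the subset of $S$ on which $J\le\eta^{2/3}$ has Lebesgue measure at most $\mu(\Omega)\eta^{1/3}+o(1)$. By Markov's inequality and (4.11), its complement in $\Omega$ has $Q$-measure at most $2\eta^{1/3}+\eta+o(1)$.

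The table and Lemma 1 show that $\|vy-v\,\mathbb I_{S\setminus X}\|_1\le\eta+o(1)$. In particular, $P(\Omega)$ is within $\eta+o(1)$ of $1$, and we may assume that $P(\Omega)\ge1/2$. Together with (4.3), these estimates prove both parts of (4.1), with $C\eta^{1/3}$ in place of $\delta$.

To obtain (4.2), put
$$p^{(j)}=2vw\Big\{\sum_gg[\lambda_jK_{\xi_j^2}(\omega)]+\tau\chi_jK_{\xi_j}(\psi)\Big\}.$$
Then $p\le2M+\sum_jp^{(j)}$ and $p^{(j)}\le4\pi Me^{2j}$. By Lemma 1 and (4.7),
$$\int p^{(j)}d\mu\le4\varepsilon_j\,\nu\{\theta\in I_j\}+o(1)\le\tfrac45c_j+o(1).$$
Only finitely many levels occur, each with $c_j>0$. This completes the proof of Proposition 2. □

## 5. Collapse with a prescribed distribution of values

For a probability density $p$ on $B$, put
$$T_p(s)=\int_B(p-s)_+\,d\mu=1-\int_B\min(p,s)\,d\mu,\qquad s\ge0 .$$
The inequality $T_p\le T_q$ is the majorization order of Hardy, Littlewood and Pólya [9].

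We use the following classical fact: *on a non-atomic standard finite measure space, a density majorized by $q$ lies in the weak $L^1$ closure of the rearrangements of $q$.* Indeed, such a density is the image of $q$ under a doubly stochastic operator (Ryff [13]), and these operators are weak limits of operators induced by invertible measure-preserving maps (Brown [5]); see also [8]. Applied to a fundamental domain of $G$ in $B$, this shows that every $p\in\mathcal D$ with $T_p\le T_q$ is in the weak closure of $\mathcal E(q)$.

**Proof of Theorem 1.** Let $O_k$ be the set of $p\in\mathcal D$ such that $\int\min(p_n,1)\,d\mu<1/k$ for some $n\in\mathcal N$ with $n\ge k$. By Proposition 1, $O_k$ is open in $\mathcal D$, even for the weak topology. The densities that collapse along $\mathcal N$ are exactly those in $\bigcap_kO_k$.

Proposition 2, with $c_j=1$, shows that $O_k$ is dense in $\mathcal D$. Baire's theorem then gives the assertion about $\mathcal D$. It remains to prove that $O_k\cap\mathcal E(q)$ is dense in $\mathcal E(q)$. Fix $p^0\in\mathcal E(q)$ and $\epsilon>0$.

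*First, we move to a strictly majorized density.* Replace $p^0$, on a set $\{p^0>s\}$ with $s$ large, by its average over that set. By Jensen's inequality, this does not increase $T$. Then mix the result with a small positive multiple of the uniform density on $B$.

The function $T$ of the uniform density is $(1-s\mu(B))_+$. This is strictly below $T_q(s)$ for every $s>0$, because $\mu\{q>0\}<\mu(B)$ and $q$ is unbounded. By convexity, we obtain a bounded $\bar p\in\mathcal D$ and $s_1>0$ such that
$$\|\bar p-p^0\|_1<\epsilon,\qquad\bar p\ge2s_1\text{ on }B,\qquad T_{\bar p}(s)<T_q(s)\quad(s>0).$$

*Second, we perturb it.* Let $M=\|\bar p\|_\infty+1$ and
$$c_j=\frac12\int_{\{80Me^{2j}\le q<80Me^{2j+2}\}}q\,d\mu .$$
Since $H(q)=-\infty$, we have $\sum_jjc_j=\infty$. Take $p$ from Proposition 2, with $\delta<\min(\epsilon,1/k)$ and $n\in\mathcal N$ large. Then $p\in O_k$. We claim that $T_p\le T_q$ if $\delta$ is small enough, and check three ranges of $s$.

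For $s\le s_1$, note that $\mu\{p\ge s_1\}\ge\mu(B)-\delta/s_1\ge\mu\{q>0\}$. Hence $\int\min(p,s)\,d\mu\ge\int\min(q,s)\,d\mu$.

On $[s_1,4M]$, the continuous function $T_q-T_{\bar p}$ has a positive minimum, while $|T_p-T_{\bar p}|<\delta$.

For $s\ge4M$, the sum of $13Me^{2j}$ over all $j$ with $40Me^{2j}\le s$ is at most $s/2$. Hence (4.2) gives
$$T_p(s)\le\sum_{j:\,40Me^{2j}>s}c_j\le\frac12\int_{\{q\ge2s\}}q\,d\mu\le T_q(s).$$
This proves the claim.

*Third, we return to $\mathcal E(q)$.* The density $p$ is in the weak closure of $\mathcal E(q)$, the set $O_k$ is weakly open, and $\|p-p^0\|_1<2\epsilon$. So there is $p^\epsilon\in O_k\cap\mathcal E(q)$ with
$$\Big|\int(p^\epsilon-p^0)\arctan p^0\,d\mu\Big|<4\epsilon .$$
Let $\Psi(s)=\int_0^s\arctan$. Since $p^\epsilon$ and $p^0$ are equimeasurable, $\int\Psi(p^\epsilon)\,d\mu=\int\Psi(p^0)\,d\mu$. Therefore
$$\int\big\{\Psi(p^\epsilon)-\Psi(p^0)-\Psi'(p^0)(p^\epsilon-p^0)\big\}\,d\mu<4\epsilon .$$
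By strict convexity of $\Psi$, $p^\epsilon\to p^0$ in measure as $\epsilon\to0$. By Scheffé's lemma, the convergence holds in $L^1$. □

**Proof of Corollary 1.** (1) Choose $s$ so large that $\int_{\{q>s\}}q\,d\mu<1$ and $\mu\{q>s\}<\mu(B)/3$. Complete $q\,\mathbb I_{\{q>s\}}$ to a probability density by adding a constant on a disjoint subset of $B$ of measure $\mu(B)/3$. Theorem 1 applies to the result.

(2) If the lower limit is positive, then $\int\Phi(p)\,d\mu<\infty$ implies finite entropy, and Proposition 1 applies. Otherwise, choose increasing $s_k$ with
$$\log s_k\ge2^k,\qquad\Phi(s_k)\le2^{-k}s_k\log s_k .$$
For all large $k$, let $q=s_k$ on disjoint subsets of $B$ of measures $1/(s_k\log s_k)$, and let $q=0$ elsewhere. Then $q$ and $\Phi(q)$ are integrable, but $q\log^+q$ is not. The density supplied by (1) collapses and has $\int\Phi(p)\,d\mu<\infty$. □

## 6. Example

Let $\Omega=[-1,1]^4$ be the space of $2\times2$ microimages with continuous intensities. Let $G$ be the group of order $16$ generated by the symmetries of the square and by intensity inversion, as in [10], Section 5. Its invariants have three quadratic and two quartic generators. Add the terms $f^\alpha$ to the model in any order compatible with their degree in $x$. The resulting sequence of models contains every $p_n$.

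For a real parameter $\varkappa$, consider the densities $p\in\mathcal D$ with
$$\mu\{p>s\}=\frac1{s(\log s)^2(\log\log s)^\varkappa}\qquad\text{for all large }s .$$
Their entropy is finite exactly when $\varkappa>1$. For $\varkappa>1$, every such density is the $L^1$ limit of its models $p_n$. For each $\varkappa\le1$, Corollary 1 provides one whose models tend to zero almost everywhere along a subsequence. This remains so if the degrees to be fitted are restricted in advance to any infinite set, however sparse.

## 7. Conclusion

In the setting of Section 2, the weak convergence theorem of [10] can be strengthened to total variation under finite entropy, and under no weaker condition on the upper tail of the density. Imposing a finite symmetry group does not move this threshold.

The argument has three limits. It needs an angular variable, and so says nothing about $m=1$. It needs a shell on which the density is mostly very small. This is the reason for the hypothesis $\mu\{q>0\}<\mu(B)$, and we make no claim about densities bounded away from zero. Finally, collapse is obtained along a subsequence of the degrees.

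For generic members of $\mathcal D$, the last restriction is unavoidable. By Proposition 1, the set of $p$ with $\|p_n-p\|_1<1/k$ for some $n\ge k$ is open and dense for every $k$. A generic invariant density on $B$ is therefore recovered in total variation along one subsequence of its models and collapses along another.
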